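\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Small Random Caches with Multiple Requests: The Asymptotic Linear Coding Gain in Characteristic Zero and a Separation in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a shared link caching network with $n$ users, $m$ files and caches of $M<m/2$ files. Ji, Tulino, Llorca and Caire showed that caching entire files at random attains the rate $(1+o(1))L(m/M-1)$ when the number $L$ of requests per user somewhat exceeds $(m/M)^n$. They raised the question of balancing $L$ against the number $B$ of packets per file. We answer it for uniform random placement with small caches ($M/m\to0$, $nM/m\to\infty$), Zipf demands with parameter below one, and delivery codes that are linear over the complex numbers, with any block length. The optimal coding gain is asymptotically $\min\{nM/m,\log(BL)/\log(m/M)\}$, and XOR delivery attains it. The formula requires $BL$ superpolynomial in $n$, a rate $o(m)$, and a gain at least $n(M/m)^{3/2}$; the last condition is automatic if $M/m\le n^{-2/3}$. We then construct independent whole-file caches, with no two files positively correlated, on which a Reed--Muller code in characteristic two is order-optimal for uniform demands with quasi-polynomial $L$. For $M/m=\Theta(n^{-1/2})$ its gain is $\Omega(\sqrt n)$, while complex linear codes on the same caches have gain $O(\log^6 n)$. The case of fully random caches in small characteristic remains open.
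\end{abstract}

\section{Introduction}

A cache at the wireless edge often serves many terminals, so it forwards a batch of requests to the source at once. Coded multicasting lets the source answer many caches with one transmission, but its gain is normally obtained by cutting every file into a very large number of packets. A large batch of requests offers another supply of coding opportunities, and it is natural to ask how much this supply is worth.

The standard model is the \emph{shared link caching network}, where a source holding $m$ files broadcasts to $n$ users that store $M$ files each. Maddah-Ali and Niesen obtained a coding gain of order $nM/m$, first with a designed placement \cite{mn1} and then with independent random caches \cite{mn2}. In \cite{ji}, Ji \emph{et al.} let each user draw $L$ random requests. They showed that random placement with $B\to\infty$ packets per file is order-optimal for Zipf demands with parameter $\alpha<1$. They also introduced Scalar Uniform Placement (SUP), in which each user stores $M$ entire files chosen at random. For $M/m<1/2$ and $M=\omega(L)$, their Theorem 5 gives SUP the rate $(1+o(1))L(m/M-1)$ provided that
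\begin{equation}\label{eq:old}
L=\omega\!\left(\frac{nM}{m}\left(\frac mM\right)^{n}\right).
\end{equation}
The balance between $B$ and $L$ was left open.

The closest converse is due to Shanmugam \emph{et al.} \cite{finite}. For $L=1$ and clique cover delivery, they proved that random placement needs roughly $(m/M)^g$ packets per file for a gain of order $g$, and they gave a scheme that approximately matches this. Whole-file caching with $L=1$ and greedy clique covers is analyzed in \cite{saberali}. These results do not bound general linear codes. The minrank bound of \cite{grw} does so for $B=L=1$, but it counts scalar codes and does not cover unbounded block lengths. Placements in which different packets are strongly correlated can do much better than uniform ones, as constructions from Ruzsa--Szemer\'edi graphs show \cite{std,chen}.

This paper makes two contributions. First, for small caches and in the range stated in Theorem \ref{thm:main}, we find the optimal rate of uniform random placement among complex linear codes of any block length, including its leading constant. The gain depends on $B$ and $L$ only through $BL$. When $M/m\to0$ and $nM/m\to\infty$, the exponent $n$ in \eqref{eq:old} can be lowered to $(1+o(1))nM/m$, and no code in this class lowers it further.

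Second, we show that the characteristic of the field can change the gain from polylogarithmic to polynomial. Theorem \ref{thm:two} gives a whole-file placement that shares two properties with SUP: the caches are independent, and no two files are positively correlated. These properties alone limit complex linear codes. A code in characteristic two is nevertheless order-optimal with quasi-polynomially many requests. Field dependence was known for specially constructed index coding instances \cite{ls}; here it occurs on average over independent caches and random demands.

\section{Network Model}

A source with $m$ files of equal size is connected to $n$ users by a noiseless multicast link. Each file consists of $B$ packets, and each user stores $MB$ packets. We write
\[
p=M/m,\qquad t=np .
\]
Independently of the caches, each user draws $L$ independent requests from the Zipf distribution $q_f=f^{-\alpha}/\sum_{i\le m}i^{-\alpha}$, where $\alpha\in[0,1)$ is fixed. The cache configuration and the requests are known to all nodes. Rates are in file units. Limits are taken as $n\to\infty$, with the other parameters depending on $n$.

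\begin{defn}\label{def:up}
{\bf (Uniform Placement)} The $mB$ packets are divided into cells of a common size $H$, with $pH$ a positive integer. Each user stores a uniformly random set of $pH$ packets from each cell, independently over users and cells.\hfill$\lozenge$
\end{defn}

Taking the files as cells gives the packetized uniform placement of \cite{ji}. Taking $B=1$ and $H=m$ gives SUP.

For a packet $j$, let $\Cc_j$ be the set of users that cache it, and let $\Dc_j$ be the set of users that request it and do not cache it. Put $d_j=|\Dc_j|$ and $N=\sum_jd_j$.

\begin{defn}
{\bf (Linear Delivery)} A linear code over a field $\FF$, with block length $b$ and length $r$, views packet $j$ as $w_j\in\FF^b$ and sends $\sum_jV_jw_j\in\FF^r$. Each user must recover its requested packets from this vector and its cache. The matrices $V_j$ may depend on all caches and requests. The rate of the code is $r/(bB)$ and its \emph{gain} is $g=Nb/r$. We denote by $R^{\CC}$ the infimum of the rate over all complex linear codes, averaged over caches and requests.\hfill$\lozenge$
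\end{defn}

Since $b$ is unrestricted, the delivery may cut the files arbitrarily finely even when they are cached whole. XOR schemes and the local coloring codes of \cite{ji} can be run over $\CC$ at the same rate, using sums and generic coefficients, so lower bounds on $R^{\CC}$ apply to them.

For a fixed instance and fixed $b,r$, a code exists exactly when a system of integer polynomial equations is solvable. By the Nullstellensatz, a code that is impossible over $\CC$ is impossible in characteristic zero and in every sufficiently large characteristic. The size required depends on the instance and on $b,r$.

Our results are expressed through
\begin{equation}\label{eq:gamma}
\gamma=\frac{\log(BL)}{\log(1/p)},\qquad g^*=\min\{\gamma,t\}.
\end{equation}
If $t\to\infty$ and $BL=n^{\omega(1)}$, then $1/p\le n$ and hence $g^*\to\infty$.

\section{Achievability}

The scheme of this section combines user grouping with random trimming of the sets $\Cc_j$. Both ideas come from \cite{finite}. We tune them to obtain the leading constant.

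\subsection{Coded Multicast Delivery}

Fix $\varepsilon\in(0,1/4)$ and set
\[
k=\lfloor(1-2\varepsilon)g^*\rfloor,\qquad n_0=\lceil(1-\varepsilon)g^*/p\rceil\le n .
\]
Divide the users into groups of sizes between $n_0$ and $2n_0$. Consider a packet needed by user $u$. If fewer than $k$ members of the group of $u$ cache it, it is sent uncoded. Otherwise choose $k$ such members uniformly at random, let $A$ consist of them and $u$, and put the packet in the queue $(A,u)$.

For each set $A$, the source repeatedly sends the XOR of the heads of its nonempty queues. Every user in $A$ caches all terms of this XOR except its own.

\subsection{Achievable Rate}

\begin{theorem}\label{thm:ach}
Under uniform placement, let $p\to0$, $t\to\infty$ and $BL=n^{\omega(1)}$. Then XOR delivery achieves an average rate of at most $(1+o(1))nL/g^*$.\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Condition on the requests and consider a group of size $\nu$. By the Chernoff bound, a requested packet is sent uncoded with probability $e^{-\Omega(\varepsilon^2g^*)}=o(1/g^*)$.

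By symmetry, each queue has mean length at most $\mu=BL/\binom{\nu-1}{k}$. For large $n$,
\[
\binom{\nu-1}{k}\le\left(\frac{2en_0}{k}\right)^k=p^{-(1+o(1))k}\le(BL)^{1-\varepsilon},
\]
so $\mu=n^{\omega(1)}$.

A queue length is a sum of indicators, one for each packet, and different cells are independent. If $H\le n^3$, its variance is therefore at most $n^3\mu$. If $H>n^3$, the joint law of $(\Cc_i,\Cc_j)$ for $i\ne j$ is at most $(H/(H-1))^n\le1+2/n^2$ times the product of its marginals, so the variance is at most $\mu+2\mu^2/n^2$. In both cases the variance is $O(\mu^2/n^2)$.

The longest of $k+1\le n$ queues thus has mean at most $\mu+O(\mu/\sqrt n)$. The group uses on average at most
\[
(1+o(1))\binom{\nu}{k+1}\mu=(1+o(1))\frac{\nu BL}{k+1}
\]
coded packets. Sum over the groups, divide by $B$, and let $\varepsilon\to0$ slowly.
\end{IEEEproof}

\section{Converse for Linear Delivery}

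In this section the caches and the requests are arbitrary and fixed. Packets with $d_j=0$ are set to zero and ignored. We call $|\Cc_i\cap\Cc_j|$ the \emph{overlap} of two distinct packets $i,j$.

\begin{theorem}\label{thm:det}
Suppose that $d_j\le d$ for all $j$ and that all overlaps are at most $\omega_1$. Let $0\le\omega_0\le\omega_1$, and let $\Gamma$ be the graph joining packets whose overlap exceeds $\omega_0$. If any two packets have at most $c$ common neighbors in $\Gamma$, then the gain of every complex linear code satisfies
\begin{equation}\label{eq:det}
g\le4d+\omega_0+(\omega_1-\omega_0)\left(\frac{(c+1)d}{g}\right)^{1/4}.
\end{equation}
In particular, taking $\omega_0=\omega_1$ gives $g\le4d+\omega_1$.\hfill$\square$
\end{theorem}

The proof first rescales the code and then estimates moments. This strategy comes from rank bounds for design matrices \cite{bdwy,dgos}. The fourth moment step is related to the argument of \cite{kw} for graphs without four-cycles. The rescaling is of the type studied in \cite{forster,bcct}; we prove the form that we need.

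\begin{lemma}\label{lem:scale}
Given a complex linear code of gain $g$, there are a number $\hat g\ge g$, a nonzero subspace $E\subseteq\CC^r$ and an inner product on $E$ such that the orthogonal projections $P_j$ onto $E_j=E\cap\operatorname{im}V_j$ satisfy $\sum_jd_jP_j=\hat gI$.\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $\hat g$ be the maximum of
\[
\frac{\sum_jd_j\dim(E\cap\operatorname{im}V_j)}{\dim E}
\]
over nonzero subspaces, and let $E$ be a maximizer of least dimension $k$. Each $V_j$ is injective, so the whole space has ratio $g$ and $\hat g\ge g$.

Identify $E$ with $\CC^k$, and let the columns of $U_j$ be a basis of $E_j$. For positive definite $X$, define
\[
\Phi(X)=\sum_jd_j\log\det(U_j^*XU_j)-\hat g\log\det X ,
\]
omitting terms with $E_j=0$. This function is invariant under scalar multiplication of $X$. Take a minimizing sequence with eigenvalues $1=\lambda_1\le\dots\le\lambda_k$, whose orthonormal eigenbases converge to $e_1,\dots,e_k$. Put $F_i=\operatorname{span}(e_1,\dots,e_i)$, and let $I_j$ be the set of indices $i$ at which $\dim(E_j\cap F_i)$ increases.

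In the basis $(e_i)$, the minor of $U_j$ on the rows $I_j$ is nonzero, as one sees from an echelon basis. By the Cauchy--Binet formula, $\det(U_j^*XU_j)$ is eventually at least a positive constant times $\prod_{i\in I_j}\lambda_i$. Summation by parts gives
\[
\Phi(X)\ge\sum_{i<k}\Big(\hat gi-\sum_jd_j\dim(E_j\cap F_i)\Big)\log\frac{\lambda_{i+1}}{\lambda_i}-O(1).
\]
Every coefficient is positive because $k$ is minimal. Hence $\lambda_k$ stays bounded and $\Phi$ has a minimizer $X$. Its gradient vanishes there, which gives
\[
\sum_jd_j\,U_j(U_j^*XU_j)^{-1}U_j^*X=\hat gI .
\]
The matrix multiplying $d_j$ is the orthogonal projection onto $E_j$ for the inner product $x^*Xy$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:det}]
Apply Lemma \ref{lem:scale} and let $k=\dim E$. The right side of \eqref{eq:det} is nonincreasing in $g$, so it suffices to prove \eqref{eq:det} for $\hat g$. We may assume $\hat g>d$. Below, $\|\cdot\|$ is the Frobenius norm.

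The map
\[
T:E\to\bigoplus_jE_j,\qquad Tx=\big(\sqrt{d_j/\hat g}\,P_jx\big)_j ,
\]
is an isometry. Thus $G=TT^*$ is an orthogonal projection of rank $k$, with blocks $G_{ij}$ and diagonal blocks $G_{jj}=(d_j/\hat g)I$.

\emph{Step 1: decodability.} Put $\Sc_j=\Cc_j\cup\Dc_j$. Since user $u$ can decode, the spaces $E_j$ with $u\in\Dc_j$ are linearly independent modulo $\sum_{j:u\notin\Sc_j}E_j$. The orthogonal complement of the latter sum in $E$ therefore contains a subspace of dimension $\sum_{j:u\in\Dc_j}\dim E_j$. Let $\Pi^u$ be the orthogonal projection onto its image under $T$. Then
\[
G\Pi^u=\Pi^u,\qquad\sum_u\tr\Pi^u=\sum_u\|\Pi^u\|^2=\hat gk ,
\]
and the block $\Pi^u_{ij}$ vanishes unless $u\in\Sc_i\cap\Sc_j$.

\emph{Step 2: second moment.} Expand $\hat gk=\sum_u\tr(G\Pi^u)$ in blocks. The diagonal blocks contribute at most $(d/\hat g)\hat gk=dk$. By the Cauchy--Schwarz inequality, the others contribute at most $\sqrt{\hat gkW}$, where
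\[
W=\sum_{i\ne j}|\Sc_i\cap\Sc_j|\,\|G_{ij}\|^2 .
\]
Hence $(\hat g-d)^2\le\hat gW/k$, and so $\hat g\le2d+W/k$.

Let $G'$ keep the blocks $G_{ij}$ with $ij\in\Gamma$ and be zero elsewhere. We have $\|G\|^2=k$ and $|\Sc_i\cap\Sc_j|\le|\Cc_i\cap\Cc_j|+2d$. Therefore
\begin{equation}\label{eq:second}
\hat g\le4d+\omega_0+(\omega_1-\omega_0)\|G'\|^2/k .
\end{equation}

\emph{Step 3: fourth moment.} The $(i,l)$ block of $G'^2$ is the sum of $G_{ij}G_{jl}$ over the common neighbors $j$ of $i$ and $l$. For $i=l$, it lies between $0$ and $\sum_jG_{ij}G_{ji}=G_{ii}$ in the semidefinite order. For $i\ne l$, its squared norm is at most $c\sum_j\|G_{ij}G_{jl}\|^2$. For each $j$, the identity $G^2=G$ gives
\[
\sum_{i,l}\|G_{ij}G_{jl}\|^2=\tr\Big(\sum_iG_{ji}G_{ij}\sum_lG_{jl}G_{lj}\Big)=\tr G_{jj}^2 .
\]
It follows that
\[
\tr G'^4\le(c+1)\sum_j\tr G_{jj}^2\le(c+1)dk/\hat g .
\]
By H\"older's inequality for Schatten norms,
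\[
\|G'\|^2=\tr(GG')\le k^{3/4}(\tr G'^4)^{1/4}\le k\Big(\frac{(c+1)d}{\hat g}\Big)^{1/4}.
\]
Substituting into \eqref{eq:second} completes the proof.
\end{IEEEproof}

\section{Uniform Random Placement ($M/m\to0$)}

We now show that Theorem \ref{thm:ach} is asymptotically tight among complex linear codes.

\begin{theorem}\label{thm:main}
Consider uniform placement and Zipf demands with fixed $\alpha\in[0,1)$. Let $p\to0$ and $t\to\infty$, and suppose that
\begin{equation}\label{eq:cond}
BL=n^{\omega(1)},\qquad\gamma\ge t\sqrt p,\qquad nL=o(mg^*).
\end{equation}
Then
\[
R^{\CC}=(1+o(1))\,nL\max\left\{\frac{m}{nM},\ \frac{\log(m/M)}{\log(BL)}\right\},
\]
and XOR delivery attains this rate.\hfill$\square$
\end{theorem}

The second condition in \eqref{eq:cond} follows from the first when $p\le n^{-2/3}$. The third says that the stated rate is small compared with the cost of sending the whole library. Near the threshold for order-optimality, only the assumption $M=\omega(L)$ of \cite{ji} is needed in place of \eqref{eq:cond}.

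\begin{corollary}\label{cor}
For the same placement and demands, let $p\to0$, $t\to\infty$ and $M=\omega(L)$. If $\gamma/t\to\beta\in[0,\infty]$, then
\[
\frac{R^{\CC}}{L(m/M-1)}\longrightarrow\max\{1,1/\beta\},
\]
where $1/0=\infty$.\hfill$\square$
\end{corollary}

Thus SUP with $L=(m/M)^{\beta nM/m}$ loses nothing for $\beta\ge1$ and loses exactly a factor $1/\beta$ for $\beta<1$. Both statements rest on the following lemma.

\begin{lemma}\label{lem:conv}
For the same placement and demands, let $p\to0$ and $t\to\infty$. Let $\bar\gamma\ge t\sqrt p$ satisfy $BL\le p^{-\bar\gamma}$ and $p^{-\bar\gamma}=n^{\omega(1)}$. Put $\bar g=\min\{\bar\gamma,t\}$, and suppose that $nL=o(m\bar g)$. Then $R^{\CC}\ge(1-o(1))nL/\bar g$.\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Fix $\varepsilon\in(0,1)$, and note that $\bar g\to\infty$.

\emph{Step 1: removing atypical packets.} Put
\[
\mu=1+nL/m,\qquad A=(\bar g/\mu)^{1/3},\qquad d=A^2\mu=\bar g/A .
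\]
Then $A\to\infty$ and $d=o(\bar g)$. At most $m/A$ files have $q_f>A/m$. Since $q_f\le f^{-\alpha}m^{\alpha-1}$, their total probability is at most $A^{\alpha-1}/(1-\alpha)=o(1)$.

Consider a request for any other file. The expected number of further requests for that file is at most $A\mu=o(d)$. The same user repeats the request with probability at most $LA/m\le\bar g/n\le p$.

Retain a requested packet if its file is requested at most $d$ times and $|\Cc_j|\le(1+\varepsilon)t$. The latter event has probability $1-o(1)$, and the requesting user caches the packet with probability $p$. By Markov's inequality, the sum $N'$ of $d_j$ over retained packets is $(1-o(1))nBL$ with probability $1-o(1)$.

Setting all other packets to zero turns any code into a code for the retained packets, with the same length. Let $g$ be its gain. Its rate is $N'/(gB)$, so it suffices to show that, with probability $1-o(1)$, every such code has
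\begin{equation}\label{eq:goal}
g\le(1+\varepsilon+o(1))\bar g .
\end{equation}
If $\bar\gamma\ge t$, this follows from Theorem \ref{thm:det} with $\omega_0=\omega_1=(1+\varepsilon)t$. We therefore assume $\bar\gamma<t$.

\emph{Step 2: the largest overlap.} Condition on the requests. The number $J$ of requested packets satisfies $J\le nBL\le p^{-(1+o(1))\bar\gamma}$. Let $w=\lceil(1+\varepsilon)\bar\gamma\rceil$, so that $tp\le w\sqrt p$. Two given packets have overlap at least $5w$ with probability at most
\[
\binom n{5w}p^{10w}\le\Big(\frac{etp}{5w}\Big)^{5w}\le p^{5w/2}.
\]
Since $J^2p^{5w/2}\to0$, all overlaps between requested packets are below $5w$ with probability $1-o(1)$.

\emph{Step 3: common neighbors.} Fix packets $i\ne l$. Condition on values of $\Cc_i$ and $\Cc_l$ that have sizes at most $2t$ and intersection at most $5w$. For large $n$ we have $H\ge1/p\ge4$. Any $a$ specified user--packet pairs involving other packets are then all cached with conditional probability at most $(pH/(H-2))^a\le(2p)^a$.

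Suppose that a third packet $j$ has overlap at least $w$ with both $i$ and $l$. Then, for some $0\le h\le w$, the set $\Cc_j$ contains $w-h$ users of $\Cc_i\cap\Cc_l$, $h$ users of $\Cc_i\setminus\Cc_l$, and $h$ users of $\Cc_l\setminus\Cc_i$. The sum of $(2p)^{w+h}$ over all these choices is at most
\[
\sum_h2^{5w}\Big(\frac{(2t)^h}{h!}\Big)^2(2p)^{w+h}
\le(64p)^we^{4t\sqrt{2p}}\le(64e^6p)^w .
\]
Let $c=\lceil5/\varepsilon\rceil$. For large $n$ we have $J(64e^6p)^w\le p^{\varepsilon\bar\gamma/2}$. Take a union bound over $i,l$, over $c+1$ further packets, and over their choices of users. The probability that some such pair $i,l$ has $c+1$ such packets $j$ is at most
\[
J^2p^{(c+1)\varepsilon\bar\gamma/2}\le J^2p^{5\bar\gamma/2}\longrightarrow0 .
\]

With probability $1-o(1)$, Theorem \ref{thm:det} thus applies to the retained packets with $\omega_0=w$, $\omega_1=5w$ and this constant $c$. Either $g\le\bar\gamma$, or
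\[
g\le4d+w+4w\big((c+1)d/\bar\gamma\big)^{1/4}=(1+\varepsilon+o(1))\bar\gamma .
\]
This proves \eqref{eq:goal}, and $\varepsilon$ was arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor}]
The theorem follows from Theorem \ref{thm:ach} and Lemma \ref{lem:conv} with $\bar\gamma=\gamma$.

For the corollary, note that
\[
\log n=\log t+\log(1/p)=o(t\log(1/p)).
\]
Also, $M=\omega(L)$ is equivalent to $nL=o(mt)$. Hence \eqref{eq:cond} holds when $\beta>0$, and the claim follows because $nL/t\sim L(m/M-1)$. When $\beta=0$, apply Lemma \ref{lem:conv} with $\bar\gamma=\beta't$ for an arbitrarily small constant $\beta'>0$.
\end{IEEEproof}

\section{Scalar Placement in Characteristic Two}

We now take $B=1$ and uniform demands ($\alpha=0$).

\begin{defn}
{\bf (Spread Placement)} A whole-file placement is \emph{spread} if the caches are independent, each holds exactly $M$ files, and each contains any given file with probability $p$ and any two given files with probability at most $p^2$.\hfill$\lozenge$
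\end{defn}

SUP is spread. The next theorem gives another spread placement, on which the choice of field is decisive.

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ with the following property. For every $n\ge2$ and every power of two $Q$ with $2\le Q\le n$, there are parameters with
\[
m/M=Q,\qquad nL\le M,\qquad\log m\le C\log^6n,
\]
and a spread placement such that, under uniform demands:
\begin{itemize}
\item[(a)] linear codes over $\FF_Q$ with block length one achieve an average rate of at most $CLm/M$;
\item[(b)] $R^{\CC}\ge nL/\big(C(n/Q^2+\log^6n)\big)$.\hfill$\square$
\end{itemize}
\end{theorem}

For uniform demands and $M\le m/2$, the optimal rate over all schemes has order $\min\{L(m/M-1),Ln,m-M\}$ \cite[Theorems 2 and 3]{ji}. The rate in (a) is therefore order-optimal. For $Q=\Theta(\sqrt n)$, the gain over uncoded delivery is $\Omega(\sqrt n)$ in (a) and $O(\log^6n)$ in (b).

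The construction moves each request into a bucket in which it appears to lie in a hyperplane cached by its user. The move uses shifts along nearly orthogonal vectors, as in the induced matching constructions of \cite{fischer,gkk}. Each bucket is then compressed with a Reed--Muller code.

\subsection{Parameters}

Write $Q=2^s$, and put
\[
\Lambda=8s,\qquad D=\lceil6\Lambda^2\ln n\rceil,\qquad Y=(\ZZ_{\Lambda D}^D)^s .
\]
The elements of $Y$ are the \emph{buckets}. Let $K$ be the least positive multiple of $8$ with $e^{K/8}\ge n|Y|Ks$. Then $K=O(\log|Y|)=O(\log^5n)$. The library is indexed by $\FF_Q^K\times\FF_Q$, so that $m=Q^{K+1}$, $M=Q^K$ and $\log m=O(\log^6n)$.

Let $\nu(i)$ count the monomials in $K$ variables with individual degrees at most $Q-1$ and total degree at most $i(Q-1)$. Restricting each exponent to be at most $(Q-1)/8$ shows that $\nu(K/8)\ge(Q/8)^K$. Hoeffding's inequality gives $\nu(K/4)\le Q^Ke^{-K/8}$. Hence some integer $i\in[K/8,K/4)$ satisfies $\nu(i+1)\le8^8\nu(i)$. Fix it, and set
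\[
\Delta=\nu(i),\qquad L=|Y|\Delta Ks .
\]
The choice of $K$ gives $nL\le Q^K=M$.

Let $\mathcal P$ be the space of polynomial functions on $\FF_Q^K$ of degree at most $i(Q-1)$. Let $\mathcal R$ be the space of polynomial functions on $\FF_Q^{K+1}$ of degree at most $(i+1)(Q-1)$. Then
\begin{equation}\label{eq:dim}
\dim\mathcal P=\Delta,\qquad\dim\mathcal R\le Q\nu(i+1)\le8^8Q\Delta .
\end{equation}

The \emph{rank} of a subset of $\FF_Q^K$ is the rank of its evaluation functionals on $\mathcal P$. The subset is \emph{interpolating} if these functionals are independent. Every single point is interpolating, because $\mathcal P$ contains the constants. Take an interpolating set of size $\Delta$. All its translates are interpolating, so each meets a set $Z$ in at most $\operatorname{rank}Z$ points. Averaging over translates gives
\begin{equation}\label{eq:flat}
|Z|\le(Q^K/\Delta)\operatorname{rank}Z .
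\end{equation}

\subsection{Caching Placement}

User $u$ independently draws uniform $a_u\in\{\pm1\}^D$, $b_u\in\FF_Q^K$ and $c_u\in\FF_Q$. For $v\in\ZZ_{\Lambda D}^D$, let
\[
\kappa_u(v)=\big\lfloor(\langle a_u,v\rangle\bmod\Lambda D)/D\big\rfloor\in\ZZ_\Lambda .
\]
Give the elements $0,\dots,4s-1$ of $\ZZ_\Lambda$ color $0$, and the others color $1$. An element is \emph{interior} if both of its cyclic neighbors share its color. Each color has $4s-2$ interior elements. For $y=(y_1,\dots,y_s)\in Y$, let $\sigma_u(y)\in\{0,1\}^s\cong\FF_Q$ list the colors of $\kappa_u(y_1),\dots,\kappa_u(y_s)$.

Let $\phi:\FF_Q^K\to Y$ be a public map, and define
\[
h_u(z,x)=\langle b_u,z\rangle+c_u+x .
\]
User $u$ caches the file $f=(z,x)$ exactly when
\begin{equation}\label{eq:cache}
h_u(f)=\sigma_u(\phi(z)).
\end{equation}
Each user thus caches one uniformly distributed file for every $z$. The choices for two different values of $z$ are independent, because $b_u$ and $c_u$ are uniform. The placement is therefore spread for every fixed $\phi$. We analyze a uniformly random $\phi$, and at the end fix one whose average rate is no larger than the mean.

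\subsection{Coded Multicast Delivery}

By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:orth}
|\langle a_u,a_{u'}\rangle|\le D/\Lambda\quad\text{for all }u\ne u' .
\end{equation}
If this fails, all requested files are sent uncoded.

Otherwise, each distinct request $(u,f)$, with $f=(z,x)$, is routed to a bucket $y$ as follows. For each $l\le s$, choose independently a uniform interior element whose color is the $l$-th bit of $h_u(f)$. Let
\[
y_l=\phi(z)_l+\lambda_la_u ,
\]
where $\lambda_l\in\{0,\dots,\Lambda-1\}$ makes $\kappa_u(y_l)$ equal to the chosen element. Such a $\lambda_l$ exists because adding $a_u$ increases $\kappa_u$ by one. The routing ensures that $\sigma_u(y)=h_u(f)$.

Let $Z_{u,y}$ be the set of points $z$ of the requests of user $u$ routed to $y$. The equation $h_u(z,x)=\sigma_u(y)$ determines $x$ from $z$, so these requests have distinct points. Put $\rho=11Ks+1$. Partition every $Z_{u,y}$ into $\rho$ interpolating sets, some of which may be empty. If this is impossible for some $u,y$, all requested files are sent uncoded.

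For each bucket $y$ and each index in $\{1,\dots,\rho\}$, collect the corresponding parts of all users into a batch $\mathcal B$. For every $\psi$ in a basis of $\mathcal R$, the source sends
\begin{equation}\label{eq:send}
\sum_{(u',f)\in\mathcal B}\psi(f)\,w_f .
\end{equation}

To verify decodability, let $u$ have a request in $\mathcal B$, and put $\tau=\sigma_u(y)$. All $\kappa_u(y_l)$ are then interior. For each $\chi\in\mathcal P$, user $u$ can compute \eqref{eq:send} for
\[
\psi(z,x)=\big(1-(h_u(z,x)-\tau)^{Q-1}\big)\chi(z)\in\mathcal R .
\]
Only requests with $h_u(f)=\tau$ contribute. Consider one made by a user $u'\ne u$. By \eqref{eq:orth}, its routing changed each inner product with $a_u$ by less than $D$. Hence $\kappa_u(\phi(z)_l)$ is equal or adjacent to $\kappa_u(y_l)$, and has the same color. Thus $\sigma_u(\phi(z))=\tau=h_u(f)$, and $u$ caches $f$ by \eqref{eq:cache}.

After removing these terms, user $u$ knows $\sum\chi(z)w_f$ over its own requests in $\mathcal B$, for every $\chi\in\mathcal P$. Their points form an interpolating set, so it recovers all of these files.

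\subsection{Achievable Rate and Converse}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}(a)]
Condition on all $a_u,b_u,c_u$, and fix $u$ and $y$. In coordinate $l$, a request of $u$ reaches $y_l$ only if it chooses the element $\kappa_u(y_l)$ and $\phi(z)_l$ is one of the $\Lambda$ points $y_l-\lambda a_u$. It therefore reaches $y$ with probability at most
\[
\frac1{|Y|}\Big(\frac{8s}{4s-2}\Big)^s\le\frac{2Q}{|Y|}.
\]
These events are independent for distinct $z$. Any $j$ given files are all requested by $u$ with probability at most $(L/m)^j$. Put $\ell=2L/|Y|=2\Delta Ks$. Then any $j$ given distinct points all lie in $Z_{u,y}$ with probability at most $(\ell/Q^K)^j$.

By Edmonds' theorem \cite{edmonds}, a finite family of vectors can be partitioned into $\rho$ independent sets if and only if every subfamily of rank $j$ has at most $\rho j$ members. If the partition of $Z_{u,y}$ fails, then for some $j\ge1$ it contains an interpolating set of $j$ points and $11Ksj$ further points whose functionals lie in their span. By \eqref{eq:flat} and $\binom ab\le(ea/b)^b$, this has probability at most
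\[
\sum_{j\ge1}\ell^{\,j}\Big(\frac{e\ell}{11Ks\Delta}\Big)^{11Ksj}
\le\sum_{j\ge1}(\ell Q^{-11K})^j\le2Q^{-9K}.
\]
Here we used $2e/11<1/2$ and $\ell\le Q^{2K}$. Since $n|Y|\le Q^K$, some partition fails with probability at most $2Q^{-8K}\le1/n$.

The two failure events add at most $(2/n)nL$ to the average rate. By \eqref{eq:dim}, the total is at most
\[
|Y|\rho\dim\mathcal R+2L\le12\cdot8^8QL+2L .
\]
Some fixed $\phi$ does at least as well.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}(b)]
This argument applies to every spread placement with these parameters. Retain the requests whose file is requested only once and is not cached by the requesting user. Since $nL\le m/2$ and $p\le1/2$, their expected number is at least $nL/4$.

Let $a=\lceil2enp^2+3\log_2(nL)\rceil$. Two given files have overlap at least $a$ with probability at most
\[
\binom nap^{2a}\le2^{-a}\le(nL)^{-3}.
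\]
Outside an event of probability $1/(nL)$, all overlaps between requested files are below $a$. Theorem \ref{thm:det} with $d=1$ then bounds the gain on the retained requests by $a+4$. Hence
\[
R^{\CC}\ge\frac{nL/4-1}{a+4},
\]
and $a=O(n/Q^2+\log^6n)$.
\end{IEEEproof}

Theorems \ref{thm:main} and \ref{thm:two} leave one case between them. We have not determined the optimal rate of SUP itself for general linear codes in small characteristic, or for nonlinear codes. Theorem \ref{thm:two} shows that an exponential lower bound on $L$ for those codes cannot follow from the spread property alone. The exact balance between $B$ and $L$ for constant $M/m$ is also not settled here.

\end{document}
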